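# Assured RL Beyond Tables: A Lifetime Bound on Violations of Almost Sure Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often an agent must violate an almost sure constraint before it never violates it again. The state space is arbitrary, the horizon is infinite, no safe policy is known, and the only safety feedback is a damage bit. Suppose that the transition kernel has rank $d$, that there are $A$ actions, and that one of $N$ candidate barrier functions is valid. We give a model-free algorithm whose total number of violations, over all time, is $O(d^2A\log(2N/\delta))$ with probability $1-\delta$. The bound involves no horizon, gap, margin or smallest probability, and it needs neither known features nor Bellman completeness. In linear MDPs, feasibility alone gives a lifetime bound of order $d^3A\log A$. We also prove a lower bound of $\Omega(dA\log_A(N/d))$. Finally, when the optimal constrained action-value function is realizable, polynomially many violations suffice to settle on a policy that is $\varepsilon$-optimal and exactly feasible.

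**Keywords:** Reinforcement Learning, Almost Sure Constraints, Low-rank MDPs, Mistake Bounds

## 1. Introduction

Reinforcement Learning (RL) owes much of its reach to function approximation, which lets an agent act sensibly in states it has never seen. On physical systems, a second requirement becomes just as important. Failures damage equipment, so an operator needs to know how many to budget for. A failure rate that tends to zero does not settle this question, since the total may still grow for as long as the system operates.

The usual framework for such requirements is the Constrained Markov Decision Process (Altman, 1999). Violations can be avoided altogether when safe actions or a safe policy are known in advance (Amani et al., 2021; Shi et al., 2023; Kitamura et al., 2025). Without that knowledge, violation bounds typically grow with the number $K$ of episodes. For step-wise constraints on noisy costs they are of order $\sqrt K$, or polylogarithmic in $K$ under a cost gap (Wei et al., 2024; Zuo et al., 2026). Recent guarantees for constrained low-rank MDPs are also polynomial in $K$ (Liu et al., 2026). One can instead treat damage as a loss whose optimal value is zero and apply small-loss bounds (Wang et al., 2023). These retain factors of $\log K$ and of the horizon, and they assume a completeness property. Regret bounds for linear MDPs that are constant in $K$ require a positive gap (Papini et al., 2021; Zhang et al., 2024), which here would exclude rare hazards.

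Castellano, Bazerque and Mallada (2020) proposed a different route. They impose constraints with probability one and learn a $\{0,-\infty\}$-valued barrier function from a damage signal, separately from the rewards. Castellano et al. (2023) showed that all unsafe state-action pairs can then be identified in finite expected time, and argued that feasibility is easier to learn than optimality. This finiteness comes from crossing out entries of a finite table. In a large space the agent may never meet the same state twice, and the argument no longer applies. Barriers have since been trained with neural networks, with failures counted empirically (Castellano et al., 2024).

In this work we show that the table is not needed. We consider low-rank MDPs (Jin et al., 2020; Agarwal et al., 2020) and a class of $N$ barriers, one of which is valid (Section 2). Trying the candidates in turn can cost about $N$ violations. Majority voting is not an obvious remedy, because the majority can shrink at every step, so that the final damage refutes almost no candidate. We therefore sort states into levels of trust and prove that, under low rank, a trajectory ending in damage is likely to skip many levels, however long it lasts (Section 3). Our algorithm demotes the candidates responsible for each skip. We prove that widespread demotion forces widespread refutation, which gives a lifetime bound of order $d^2A\log N$. The algorithm only restricts the available actions, so it can be placed around any other learner. We extend it to infinite classes and to reward maximization (Section 4). Section 5 gives lower bounds and Section 6 concludes. To our knowledge, these are the first polynomial violation bounds for linear or low-rank MDPs that need no known safe policy and depend on neither time nor gaps.

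Several ingredients are borrowed. Voting over candidates and mistake bounds go back to Littlestone (1988), and splitting a learner into weighted copies to Auer and Long (1999). Our refuting transitions are the implication counterexamples of Garg et al. (2014), and our labels resemble the distance labels of Goldberg and Tarjan (1988). Lemma 3 is the barycentric spanner argument of Awerbuch and Kleinberg (2008), a form of coverability (Xie et al., 2023). For rewards we use the elimination step of Jiang et al. (2017).

## 2. Barrier function approximation

Consider an MDP with a standard Borel state space $\mathcal S$, a set $\mathcal A$ of $A\ge2$ actions, and an unknown transition kernel $p$. Following Castellano et al. (2020), a constraint violation is modeled as a transition into a damage state $s_D$. The agent starts at a state $s_0\ne s_D$; a starting distribution can be modeled by an extra initial step. A policy is *feasible* if, started at $s_0$, it reaches $s_D$ with probability zero. We assume that a feasible policy exists. All sets and functions are measurable.

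A *run* starts at $s_0$ and finishes when $s_D$ is reached, after which a new run starts. A run may last forever. The quantity of interest is

$$D_\infty:=\text{the total number of visits to } s_D \text{ over the agent's infinite life}.$$

To cover episodic tasks, we allow a run to contain *resets*. A reset is a step with next-state law $\delta_{s_0}$, and it does not finish the run. Our bounds on violations hold for every non-anticipating schedule of resets, including none.

We assume that the MDP has **rank at most $d$**. By this we mean that the measures $p(\cdot\mid s,a)$, together with $\delta_{s_0}$, span a linear space of dimension at most $d$. The agent knows $d$. In particular, if

$$p(\cdot\mid s,a)=\langle\phi(s,a),\mu(\cdot)\rangle \tag{1}$$

for a feature map $\phi$ into $\mathbb R^{d-1}$ and a vector $\mu$ of finite signed measures, then the rank is at most $d$. We impose no norm bounds on $\phi$ or $\mu$.

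A *barrier* is a function $B:(\mathcal S\setminus\{s_D\})\times\mathcal A\to\{0,-\infty\}$. It *accepts* the pair $(s,a)$ if $B(s,a)=0$, and it accepts the states in

$$Z_B:=\{s\neq s_D:\ B(s,a)=0\text{ for some }a\}.$$

It is *valid* if $s_0\in Z_B$ and $p(Z_B\mid s,a)=1$ for every accepted pair. A transition $(s,a,s')$ *refutes* $B$ if $B$ accepts $(s,a)$ and $s'\notin Z_B$. No barrier accepts a reset. Almost surely, a valid barrier is never refuted.

**Lemma 1 (The optimal barrier).** *There is a set $U\subset\mathcal S$ from which every policy incurs damage with positive probability, and such that the barrier defined by*

$$B^*(s,a)=0\iff p(U\mid s,a)=0$$

*is valid.*

*Proof.* Let $U_0=\{s_D\}$, let $U_{n+1}=U_n\cup\{s:\ p(U_n\mid s,a)>0\text{ for all }a\}$, and let $U=\bigcup_nU_n$. By induction, every policy started in $U_n$ reaches $s_D$ within $n$ steps with positive probability. Hence $s_0\notin U$.

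If $s\notin U$, then for each $n$ some action has $p(U_n\mid s,a)=0$. The sets $U_n$ increase and $\mathcal A$ is finite, so one action works for all $n$. Thus $\mathcal S\setminus U\subset Z_{B^*}$, which proves validity. ∎

**Remark 2 (Counting violations rather than time).** A hazard of probability $\rho$ stays invisible for about $1/\rho$ steps. The time of the last violation therefore cannot be bounded without a lower bound on probabilities. We show that the number of violations can.

## 3. Almost sure constraints under low rank

This section proves a property of trajectories that end in damage. It rests on two lemmas, both insensitive to how small the probabilities involved are.

**Lemma 3 (Envelope).** *Let $\nu_1,\dots,\nu_n$ be nonnegative measures of mass at most one that span a space of dimension at most $d$. If $f_1,\dots,f_n\ge0$ and $\sum_if_i\le c$ pointwise, then $\sum_i\nu_i(f_i)\le cd$.*

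*Proof.* Among the $\nu_i$, choose a basis of their span whose determinant, in fixed coordinates, has the largest absolute value. By Cramer's rule, every $\nu_i$ has coefficients in $[-1,1]$ in this basis. So $\nu_i\le\nu$, where $\nu$ is the sum of the basis measures and has mass at most $d$. Hence $\sum_i\nu_i(f_i)\le\nu(\sum_if_i)\le cd$. ∎

Given adapted variables $I_t\in\{0,1\}$, we call $C_t=\sum_{i\le t}I_i$ a *count*. Its *compensator* is $\bar C_t=\sum_{i\le t}P(I_i=1\mid\mathcal F_{i-1})$.

**Lemma 4 (Counts and compensators).** *Every count satisfies*

$$P(\exists t:\ C_t>60\,\bar C_t)\le e/60,\qquad P(\exists t:\ \bar C_t>10\max\{C_t,1\})\le2e^{-5}.$$

*Proof.* Since $1+x\le e^x$, both $60^{C_t}e^{-59\bar C_t}$ and $2^{-C_t}e^{\bar C_t/2}$ are nonnegative supermartingales starting at one. If $C_t>60\bar C_t$, then $C_t\ge1$ and the first is at least $(60/e)^{C_t}\ge60/e$. If $\bar C_t>10\max\{C_t,1\}$, the second is at least $e^5/2$. Ville's maximal inequality gives both bounds. ∎

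From now on, let $L:=2000d$. We have not optimized constants. A *level function* is a map $\lambda:\mathcal S\to\{0,\dots,L+1\}$ with $\lambda(s_0)=0$ and $\lambda(s_D)=L+1$. A run *skips* level $j$ if one of its transitions satisfies $\lambda(s)<j<\lambda(s')$. Levels $0$ and $L+1$ are never skipped.

**Theorem 5 (Damage skips levels).** *Fix a level function and any history-dependent rule for choosing actions and resets. The probability that the run finishes having skipped fewer than $L/8$ distinct levels is at most $1/2$.*

*Proof.* Write $Y_t=\lambda(S_t)$, and let $p_t$ be the law of $S_{t+1}$ given the past and the choice made at time $t$. For $j\in\{1,\dots,L\}$ consider three counts:

- $n_j$ counts the steps with $Y_{t+1}=j$;
- $u_j$ counts the steps with $Y_t=j-1$ and $Y_{t+1}=j$;
- $v_j$ counts the steps with $Y_t=j$ and $Y_{t+1}\in\{j,j+1\}$.

Call $j$ *regular* if, at all times,

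$$u_j\le60\bar u_j,\qquad v_j\le60\bar v_j,\qquad\bar n_j\le10\max\{n_j,1\}.$$

By Lemma 4, each level is irregular with probability at most $e/30+2e^{-5}<1/8$. By Markov's inequality, with probability at least $1/2$ there are at most $L/4$ irregular levels. We show that on this event a finished run skips at least $L/8$ levels.

Suppose the run finishes at time $T$, and evaluate all counts at that time. Since $Y_0=0$ and $Y_T=L+1$, the number of departures from level $j$ equals $n_j$. We use the rank twice.

First, apply Lemma 3 to the probability measures $n_j^{-1}\sum_{t<T:\,Y_t=j}p_t$ and the functions $\mathbb 1\{\lambda\in\{j,j+1\}\}$. This gives

$$\sum_{j:\,n_j>0}\bar v_j/n_j\le2d. \tag{2}$$

Second, the matrix with entries $p_t(\lambda=j)$ has rank at most $d$. Its nonzero columns, divided by their sums $\bar n_j$, are probability measures on the time set $\{0,\dots,T-1\}$. Apply Lemma 3 to these measures and the functions $t\mapsto\mathbb 1\{Y_t=j-1\}$. This gives

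$$\sum_{j:\,\bar n_j>0}\bar u_j/\bar n_j\le d. \tag{3}$$

Now let $j$ be regular, and suppose that none of $j-1,j,j+1$ is skipped. Every passage from $\{\lambda<j\}$ to $\{\lambda\ge j\}$ is then a step from $j-1$ to $j$. So $n_j\ge u_j\ge1$ and $\bar n_j\ge\bar u_j>0$.

A departure from level $j$ either is counted by $v_j$ or goes below $j$. Each departure of the second kind is preceded by its own upward passage. Hence $n_j\le u_j+v_j$, and

$$1\le\frac{u_j+v_j}{n_j}\le600\,\frac{\bar u_j}{\bar n_j}+60\,\frac{\bar v_j}{n_j}.$$

By (2) and (3), there are at most $720d$ such levels $j$. If fewer than $L/8$ levels were skipped, there would be at least $L-L/4-3L/8=750d$ of them, a contradiction. ∎

## 4. Assured reinforcement learning

We now build the level function from data. The learner works in *epochs*. During an epoch it holds a fixed finite *pool* of barriers, all accepting $s_0$, with weights $w$ that sum to one. Each barrier has a label $\ell(B)\in\{0,\dots,L\}$, and a larger label means less trust. The level of a state is the smallest label at which the state gathers a quorum $\tau$, where

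$$0<\tau\le\frac1{8dL}.$$

---

**Algorithm 1: Leveled barrier-learner (one epoch)**

Set $\ell(B)=0$ for every $B$ in the pool. While $w\{B:\ell(B)>0\}\le1/2$, repeat:

1. Define the levels, with the convention $\min\emptyset=L+1$:
$$\lambda(s)=\min\big\{j\in\{0,\dots,L\}:\ w\{B:\ell(B)\le j,\ s\in Z_B\}\ge\tau\big\}.$$
2. Define the permitted actions. If $\lambda(s)=L+1$, let $\mathcal A(s)=\mathcal A$. Otherwise let
$$\mathcal A(s)=\big\{a:\ w\{B:\ell(B)\le\lambda(s),\ B(s,a)=0\}\ge\tau/A\big\}.$$
3. Execute one run. Any learning algorithm may choose the actions within $\mathcal A(s)$.
4. Keeping $\lambda$ fixed, for every transition $(s,a,s')$ of the run and every $B$ that accepts $(s,a)$, set
$$\ell(B)\leftarrow\max\{\ell(B),\ \lambda(s')-1\}.$$

Return the barriers that were refuted during the epoch.

---

The sets $\mathcal A(s)$ are nonempty by the pigeonhole principle. The loop condition gives $\lambda(s_0)=0$, and no barrier accepts $s_D$, so $\lambda$ is a level function. Refuted barriers stay in the pool until the epoch ends. If a run never finishes, neither does its epoch, and no further damage occurs.

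Call a finished run *productive* if it skips at least $L/8$ levels, and *unproductive* otherwise.

**Lemma 6 (Skips force demotions).** *An epoch contains at most $8A/\tau$ productive runs.*

*Proof.* The potential $\sum_{j=1}^Lw\{B:\ell(B)\ge j\}$ is nondecreasing and lies in $[0,L]$. Suppose that $(s,a,s')$ skips level $j$. Since $a\in\mathcal A(s)$, barriers of total weight at least $\tau/A$ accept $(s,a)$ and have labels at most $\lambda(s)<j$. Step 4 raises their labels to at least $\lambda(s')-1\ge j$. The $j$-th term of the potential therefore grows by at least $\tau/A$. So a productive run raises the potential by at least $L\tau/(8A)$. ∎

A demotion is not evidence against a barrier, and even a valid barrier can be demoted. Demotions also lower the trust in other states, which can trigger further demotions. The next result shows that such a cascade cannot go far without real refutations.

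**Theorem 7 (Demotions force refutations).** *Condition on the history at the start of an epoch. Let $I$ be the indicator that the epoch finishes. Let $X$ be the weight of the barriers refuted during the epoch, whether or not it finishes. Then $\mathbb E X\ge\mathbb E I/8$.*

*Proof.* Fix a barrier $B$ and a step $t$ of the epoch at which $B$ accepts the pair $z=(S_t,A_t)$. Let $\lambda_t$ be the level function in force at that step, and put

$$G_k=\{s\in Z_B:\ \lambda_t(s)>k\},\qquad k=1,\dots,L+1.$$

These sets decrease to $G_{L+1}=\emptyset$. Let $k^*$ be the least $k$ such that

$$p(G_k\mid z)\le p(\mathcal S\setminus Z_B\mid z).$$

The index $k^*$ is determined before $S_{t+1}$ is drawn. Call the step *unlucky* for $B$ if $S_{t+1}\in G_{k^*}$. Given the past, a step is no more likely to be unlucky for $B$ than to refute $B$.

Call $B$ *touched* if some step of the epoch is unlucky for it or refutes it. Sum the preceding comparison over the steps up to the first such step. This shows that the first such step is no more likely to be unlucky than to be refuting. Hence $P(B\text{ is touched})\le2P(B\text{ is refuted})$, and

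$$\mathbb E\,w\{\text{touched barriers}\}\le2\,\mathbb EX. \tag{4}$$

Now suppose that the epoch finishes, and let $\ell$ denote the final labels. Fix $k\in\{1,\dots,L\}$. Let $\mathcal U_k$ be the set of untouched barriers with final label $k$, and let

$$E_k=\big\{s:\ w\{B:\ell(B)\le k,\ s\in Z_B\}<\tau\big\}.$$

Labels only increase, so $\{\lambda_t>k\}\subset E_k$ at every step $t$ of the epoch.

Each $B\in\mathcal U_k$ received its label from a step $t$ at which it accepted the pair $z_B=(S_t,A_t)$ and $\lambda_t(S_{t+1})=k+1$. That step did not refute $B$, so $S_{t+1}\in G_k$. It was not unlucky, so $k<k^*$. Consequently

$$p(E_k\cap Z_B\mid z_B)\ge p(G_k\mid z_B)>p(\mathcal S\setminus Z_B\mid z_B)\ge p(E_k\setminus Z_B\mid z_B).$$

Let $\nu_B$ be the law $p(\cdot\mid z_B)$ conditioned on $E_k$. By the last display, it is well defined and $\nu_B(E_k\cap Z_B)>1/2$.

The measures $\nu_B$, for $B\in\mathcal U_k$, are rescaled restrictions of transition laws to one common set. They therefore span a space of dimension at most $d$. By the definition of $E_k$, the functions $w(B)\mathbb 1_{E_k\cap Z_B}$, for $B\in\mathcal U_k$, sum to at most $\tau$. Lemma 3 is deterministic, so it applies to each realization and gives $w(\mathcal U_k)\le2d\tau$.

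Summing over $k$, the untouched barriers with a positive label have weight at most $2dL\tau\le1/4$. In a finished epoch, more than half of the weight has a positive label. Thus $w\{\text{touched barriers}\}\ge I/4$, and (4) completes the proof. ∎

We next combine the three estimates over the agent's whole life.

**Lemma 8 (Accounting).** *Execute epochs one after another, choosing each pool from past observations. Suppose that the refuted weights $X_i$ of the finished epochs satisfy $\sum_iX_i\le2\Lambda$ almost surely. Then, with probability at least $1-\delta$, at most*

$$M=32\Lambda+16\ln(2/\delta)$$

*epochs finish, and the epochs contain at most $24A(M+1)/\tau+3\ln(2/\delta)$ violations in total.*

*Proof.* For $X\in[0,1]$ and $I\in\{0,1\}$,

$$e^{I/16-X}\le e^{-X}+(e^{1/16}-1)I\le1-0.63X+0.07I.$$

By Theorem 7, the right side has conditional mean at most one. So $\exp\sum_{i\le m}(I_i/16-X_i)$ is a supermartingale in $m$. By Ville's inequality it stays below $2/\delta$ with probability at least $1-\delta/2$. On that event, if $m$ epochs finish, then $m/16-2\Lambda\le\ln(2/\delta)$, that is, $m\le M$. Lemma 6 then allows at most $R=8A(M+1)/\tau$ productive runs.

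By Theorem 5, each run is unproductive with conditional probability at most $1/2$. Assign the factor $3/2$ to an unproductive run and $1/2$ to any other run. The running product is a supermartingale, so it stays below $2/\delta$ with probability at least $1-\delta/2$. On both events there are at most $2R+3\ln(2/\delta)$ unproductive runs. Each violation finishes exactly one run, and the claim follows. ∎

To cover infinite classes, say that a class of barriers has *mistake bound $k$* if some deterministic online learner makes at most $k$ prediction mistakes on every sequence of state-action pairs labeled by a member of the class. On countable spaces, the least such $k$ is the Littlestone dimension (Littlestone, 1988).

**Theorem 9 (Lifetime bound on violations).** *In an MDP of rank at most $d$, run Algorithm 1 repeatedly with $\tau=1/(8dL)$ and the pools described in the proof. For every rule that chooses among the permitted actions, and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

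$$D_\infty=O\big(d^2A\,(\Lambda+\ln(2/\delta))\big).$$

*Here one may take:*

*(a) $\Lambda=\ln N$, if the agent is given $N$ barriers, one of which is valid;*

*(b) $\Lambda=k\ln(2A+2)$, if it is given a class with mistake bound $k$ that contains a valid barrier;*

*(c) $\Lambda=\ln|\Phi|+d\ln(2A+2)$, if it is given only a finite set $\Phi$ of feature maps, one of which satisfies (1).*

*Proof.* In each case we maintain unnormalized weights, whose total starts at no more than one, and we normalize them at the start of each epoch. We check that a finished epoch multiplies the total by at most $1-X_i/2$, and that the total almost surely stays at least $e^{-\Lambda}$. This gives $\sum_iX_i\le2\Lambda$, and Lemma 8 applies.

(a) Give weight $1/N$ to each barrier that accepts $s_0$. After each epoch, delete the refuted barriers. The total is multiplied by $1-X_i$, and the valid barrier is never deleted.

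(b) The pool consists of copies of the online learner, each represented by its current prediction function. Start with one copy of weight one. After an epoch, choose for each refuted copy one refuting transition $(s,a,s')$, and replace the copy by the following children:

- one child that is told that $(s,a)$ has value $-\infty$;
- if $s'\ne s_D$, one child for each action $a'$, which is told that $(s',a')$ has value $0$.

Each child receives a fraction $1/(2A+2)$ of its parent's weight, so at least half of the refuted weight disappears. Whenever a copy rejects $s_0$, replace it at once by the $A$ children of the second kind, with $s'=s_0$. Every message corrects a wrong prediction. Discard any copy that has received more than $k$ messages, so that these replacements terminate.

A valid barrier in the class accepts $s_0$ and is never refuted. At each replacement, at least one child therefore receives a message that agrees with it. So there is always a copy all of whose messages agree with that barrier. This copy has received at most $k$ messages, and its weight is at least $(2A+2)^{-k}$.

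(c) For the correct map $\phi$, Lemma 1 shows that $B^*$ accepts exactly the pairs with $\langle\phi(s,a),\mu(U)\rangle=0$. Consider the online learner that accepts a pair when its feature vector lies in the span of the feature vectors already labeled $0$. On sequences labeled by $B^*$, it errs only by rejecting, and each error enlarges the span. It thus makes at most $d$ mistakes. Apply the construction in (b) with $k=d$, starting from one copy of weight $1/|\Phi|$ for each feature map. ∎

Taking $|\Phi|=1$ gives the bound for linear MDPs stated in the abstract.

Theorem 9 does not guarantee that the permitted actions include good ones, so we now add rewards. Let rewards lie in $[0,1]$ with mean $r(s,a)$. Fix $\gamma\in(0,1)$ and put $H=1/(1-\gamma)$. An *episode* ends at damage or at a reset, which the agent performs with probability $1-\gamma$ after each action. Its expected total reward is the discounted return.

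Let $V^*$ be the best return of a feasible policy from $s_0$. By Lemma 1, the feasible policies are those that almost surely use only pairs accepted by $B^*$. The optimal constrained action-value function $Q^*$ therefore equals $-\infty$ where $B^*$ does, and it satisfies the usual Bellman optimality equation elsewhere.

Suppose the agent is given a class $\mathcal Q\ni Q^*$ of $N$ functions with values in $[0,H]\cup\{-\infty\}$. Each $Q$ acts as a barrier that accepts the pairs where $Q$ is finite. Write $Z_Q$ for its accepted states and $\pi_Q$ for its greedy policy. Let $V_Q=\max_aQ(\cdot,a)$ on $Z_Q$, and $V_Q=0$ elsewhere. Discard the functions that reject $s_0$.

Define the Bellman residual by $e_Q=0$ outside $Z_Q$ and

$$e_Q(s)=V_Q(s)-r(s,\pi_Q(s))-\gamma\int V_Q(s')\,p(ds'\mid s,\pi_Q(s)),\qquad s\in Z_Q.$$

Define also the occupancy measure

$$\nu_Q=(1-\gamma)\sum_{t\ge0}\gamma^t\,P_{\pi_Q}(S_t\in\cdot\,,\ S_0,\dots,S_{t-1}\in Z_Q).$$

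Then $|e_Q|\le H$ and $e_{Q^*}=0$. Each $\nu_Q$ has mass at most one and lies in the span of $\delta_{s_0}$ and the transition laws. Let $J(Q)$ be the return that $\pi_Q$ collects before leaving $Z_Q$. Telescoping gives

$$V_Q(s_0)-J(Q)=H\,\nu_Q(e_Q). \tag{5}$$

A *probe* of $Q$ consists of $n$ episodes. Each draws $t$ with probability $(1-\gamma)\gamma^t$, follows $\pi_Q$ for $t$ steps, and then takes one uniformly random action. The episode is abandoned, and contributes zero, if one of $S_0,\dots,S_{t-1}$ lies outside $Z_Q$ or if $S_t=s_D$. Otherwise, for each $Q'$, it contributes

$$A\,\mathbb 1\{S_t\in Z_{Q'},\ A_t=\pi_{Q'}(S_t)\}\,\big(V_{Q'}(S_t)-R_{t+1}-\gamma V_{Q'}(S_{t+1})\big).$$

The average contribution $\hat e(Q,Q')$ is an unbiased estimate of $\nu_Q(e_{Q'})$, and each contribution lies in $[-AH,AH]$.

---

**Algorithm 2: Assured learning of a near-optimal policy**

Group $\mathcal Q$ into buckets by the value of $\lfloor4V_Q(s_0)/\varepsilon\rfloor$. The pool is always the highest nonempty bucket, with uniform weights. Repeat:

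1. Execute a *block* of up to $m$ probes of independent uniform members $Q$ of the pool. A probe is a *hit* if $\hat e(Q,Q)>2\alpha$. At the first hit, delete every $Q'$ with $|\hat e(Q,Q')|>\eta$ and start a new block. Go to step 2 after a block with no hit.
2. Execute an epoch of Algorithm 1. In each episode, draw $Q$ uniformly among the members with label $0$. Follow $\pi_Q$ until the state $s$ leaves $Z_Q$ or is *blocked*, meaning that
$$w\{Q':\ \ell(Q')=0,\ Q'\text{ accepts }(s,\pi_Q(s))\}<\tau.$$
For the rest of the episode, take the first permitted action.
3. Delete the functions refuted during the epoch.

---

A state that is not blocked has level $0$, and $\pi_Q(s)$ is permitted there. So step 2 uses only permitted actions.

**Theorem 10 (Exact feasibility and near-optimal reward).** *Let $\varepsilon,\delta\in(0,1)$. With the parameters given in the proof, Algorithm 2 has the following properties with probability at least $1-\delta$.*

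*(i) Both $D_\infty$ and the number of episodes with expected return below $V^*-\varepsilon$ are at most a polynomial in $d$, $A$, $H$, $1/\varepsilon$ and $\ln(2N/\delta)$.*

*(ii) From some episode on, the agent uses one fixed policy, which is feasible and has return at least $V^*-\varepsilon$.*

*Proof.* Set

$$\alpha=\frac{\varepsilon}{12H},\qquad\beta=\frac{\varepsilon}{8H},\qquad\tau=\min\Big\{\frac1{8dL},\frac{\varepsilon}{8dAH^2}\Big\},\qquad\Lambda=\Big(\frac{4H}\varepsilon+1\Big)\ln(1+N).$$

Let $h$ be the least integer above $d$ with $2^h>(2hH/\alpha)^d$, so that $h=O(d\ln(dH/\alpha))$. Let $M$ be as in Lemma 8, with $\delta/3$ in place of $\delta$. Finally, set

$$\eta=\frac\alpha{4h},\qquad b=h+\lceil M\rceil+1,\qquad m=\Big\lceil\frac{\ln(3b/\delta)}{\beta}\Big\rceil,\qquad n=\Big\lceil\frac{2A^2H^2}{\eta^2}\ln\frac{6bmN}\delta\Big\rceil.$$

*Epochs.* The sum over buckets of $\ln(1+\text{size})$ starts at no more than $\Lambda$ and never increases. Deleting a fraction $X$ of a nonempty bucket lowers it by at least $X/2$. So Lemma 8 applies. With probability at least $1-\delta/3$, at most $M$ epochs finish, and the epochs contain polynomially many violations.

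*Probes.* By Hoeffding's inequality, with probability at least $1-\delta/3$, all estimates in the first $b$ blocks are accurate to within $\eta$. In particular, these blocks do not delete $Q^*$.

Suppose that they contain hits $Q_1,\dots,Q_h$, in this order. The matrix $(\nu_{Q_i}(e_{Q_j}))_{i,j}$ has rank at most $d$ and entries bounded by $H$. Its diagonal entries are at least $\alpha$. Its entries with $i<j$ are bounded by $2\eta$, because $Q_j$ survived the $i$-th hit.

The lower triangular part $T$ of this matrix is therefore within $2\eta h=\alpha/2$, in operator norm, of a matrix of rank at most $d$. So at most $d$ singular values of $T$ exceed $\alpha/2$, and none exceeds $hH$. Hence

$$\alpha^h\le\det T\le(hH)^d(\alpha/2)^{h-d},$$

which contradicts the choice of $h$.

Every block without a hit starts an epoch, so there are fewer than $b$ blocks in all. The probes thus use at most $bmn$ episodes, each with at most one violation.

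*Returns.* Call $Q$ *poor* if $\nu_Q(e_Q)>3\alpha$. An accurate probe of a poor function is a hit. If more than a fraction $\beta$ of the pool is poor, then $m$ draws miss all poor members with probability at most $\delta/(3b)$. So, outside a further event of probability $\delta/3$, at most a fraction $\beta$ of the pool is poor in every epoch.

Consider an episode in step 2. Since $Q^*$ survives, every member of the pool has $V_Q(s_0)\ge V^*-\varepsilon/4$. By (5), every member that is not poor has $J(Q)\ge V^*-\varepsilon/2$. At least half of the pool has label $0$, so the drawn $Q$ is poor with probability at most $2\beta$. Therefore

$$\mathbb EJ(Q)\ge V^*-\varepsilon/2-2\beta H=V^*-3\varepsilon/4.$$

At any state, the members with label $0$ that accept the state but are blocked there have total weight at most $A\tau$. Lemma 3 gives

$$\sum_{Q:\,\ell(Q)=0}w(Q)\,\nu_Q\{s\in Z_Q:\ s\text{ is blocked for }Q\}\le dA\tau.$$

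So the episode is blocked with probability at most $2HdA\tau$. Rewards are nonnegative, so blocking loses at most $H$ in conditional expected return. The total loss is at most $2H^2dA\tau\le\varepsilon/4$. Every episode outside the probes thus has expected return at least $V^*-\varepsilon$, which proves (i).

Finally, some run lasts forever, and all episodes of a run use the same policy. A run whose policy has positive damage probability per episode finishes almost surely. So the policy of the last run has damage probability zero per episode. Since $\gamma>0$, it incurs damage at no finite time, and it is feasible. This proves (ii). ∎

## 5. Lower bounds

We now show that each factor in Theorem 9 is needed, and that optimality cannot be had at the same price as feasibility.

### 5.1 Setup

Fix integers $m,k\ge1$. The maze has a corridor $c_1=s_0,c_2,\dots,c_m$ and $m$ rooms, and there are no resets. At $c_i$, action $1$ enters room $i$ and the other actions move to $c_{i+1}$. At $c_m$, every action enters room $m$.

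Entering room $i$ leads to the state $(i,0)$ with a small probability $\rho>0$. Otherwise it leads to $(i,x)$, with $x$ uniform in $\{1,\dots,k\}$.

- At $(i,x)$ with $x\ge1$, one hidden action $a_{i,x}$ returns to $s_0$, and the others cause damage.
- At $(i,0)$ every action causes damage, except in one hidden room $i^*$, where every action returns to $s_0$.

The rank is at most $2m+1$.

For each room $i$ and each $(a_1,\dots,a_k)\in\mathcal A^k$, take the barrier that accepts the moves leading into room $i$, all actions at $(i,0)$, and the action $a_x$ at $(i,x)$. This class has $N=mA^k$ members, and one of them is valid for each choice of the hidden parameters.

### 5.2 Results

**Theorem 11 (Unavoidable violations).** *For small enough $\rho$, every algorithm has $\mathbb ED_\infty\ge mk(A-1)/36$ on one of these mazes. Hence $\Omega(dA\log_A(N/d))$ violations are necessary whenever $d\ge3$ and $N\ge dA$.*

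*Proof.* Draw the hidden parameters independently and uniformly. Couple the maze with a *null* maze that has the same actions $a_{i,x}$, but in which every state $(i,0)$ is fatal. Let $t_i\le\infty$ be the time of the first visit to $(i,0)$ in the null maze, and let $D^0(t)$ be its number of violations up to time $t$.

The two trajectories agree until $t_{i^*}$, and the null trajectory is independent of $i^*$. So

$$\mathbb ED_\infty\ge\frac1m\sum_{i=1}^m\mathbb ED^0(t_i).$$

Rooms are entered infinitely often, so $D^0(\infty)=\infty$ almost surely.

Call room $i$ *costly* if $t_i=\infty$, or if at least $k(A-1)/2$ violations occur in it before $t_i$. We may generate the hidden actions as follows. Draw independent variables $T_{i,x}$, uniform on $\{0,\dots,A-1\}$, and declare the $(T_{i,x}+1)$-th distinct action tried at $(i,x)$ to be the correct one. The first $T_{i,x}$ visits to $(i,x)$ then cause damage.

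By symmetry, $\sum_xT_{i,x}\ge k(A-1)/2$ with probability at least $1/2$. For small $\rho$, with probability at least $5/6$, the sequence of states drawn for room $i$ contains each $(i,x)$ with $x\ge1$ at least $A$ times before it contains $(i,0)$. So each room is costly with probability at least $1/3$.

Let $Y$ be the number of costly rooms, and order them by $t_i$. The $j$-th of them has $D^0(t_i)\ge jk(A-1)/2$. By Jensen's inequality,

$$\mathbb ED_\infty\ge\frac{k(A-1)}{4m}\,\mathbb EY^2\ge\frac{mk(A-1)}{36}.$$

For the last claim, take $m=\lfloor(d-1)/2\rfloor$ and $k=\lfloor\log_A(N/m)\rfloor$. ∎

With $k=1$ the bound is $\Omega(N)$. So realizability alone, without a restriction such as low rank, cannot give a logarithmic bound.

The last example is modeled on apple tasting (Helmbold et al., 2000). It shows that the polynomial dependence on $1/\varepsilon$ in Theorem 10 is necessary.

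**Proposition 12 (Optimality costs more than feasibility).** *Let $\gamma=1/2$ and $\varepsilon=1/(4N)$. There are $N$ MDPs of rank $3$, with two actions, for which the following holds. Suppose that on each of them, with probability at least $3/4$, an algorithm has at most $D$ violations and only finitely many episodes with expected return below $V^*-\varepsilon$. Then $D\ge3N/4-1$.*

*Proof.* From $s_0$, the agent moves to a uniform state $x\in\{1,\dots,N\}$. Action $1$ returns to $s_0$. Action $2$ causes damage, except at one hidden state $x^*$, where it earns reward $1$ and returns to $s_0$. All other rewards are zero, and $V^*\ge\gamma/N=2\varepsilon$.

An episode with expected return at least $\varepsilon$ tries action $2$ at $x^*$ with probability at least $\varepsilon/H$. On the event in the statement, the algorithm therefore almost surely tries it at some point. Until then, its observations are those of the MDP in which action $2$ causes damage at every $x$. So $x^*$ must be among the first $D+1$ states at which the algorithm tries action $2$ in that MDP. For uniform $x^*$, this has probability at most $(D+1)/N$. ∎

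## 6. Conclusions

In low-rank MDPs, an almost sure constraint can be learned from damage signals with a number of violations that is bounded for all time. The bound depends only on the rank, the number of actions, the complexity of the barrier class and the confidence level. At constant rank and with two actions, feasibility costs $O(\log N)$ violations, while exact optimality can cost $\Omega(N)$. This gives a quantitative form to the thesis that feasibility is the easier problem.

Two questions remain open. The upper and lower bounds differ by a factor of about $d\log A$. Our algorithms also enumerate their pool, which for linear features can be exponentially large in $d$, and we do not know whether the same guarantee is attainable in polynomial time per step.
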